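# An elementary proof of the model selection theorem for simplicial approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caillerie and Michel proved a risk bound for the penalized least squares choice of a simplicial complex. Their theorem concerns points observed with isotropic Gaussian noise and a fixed countable family of $k$-homogeneous complexes whose $k$-simplices are large compared with the noise level. We give a short, self-contained proof under the same hypotheses, with smaller constants in the penalty. It consists of counting the simplices and computing one Gaussian exponential moment. It uses neither metric entropy, nor chaining, nor a concentration inequality.

**Keywords:** geometric inference, simplicial complexes, model selection, penalization, exponential moments.

## 1 Introduction

A point cloud in $\mathbb R^D$ often lies near a set of lower dimension. When this set is flat, principal component analysis estimates it by least squares. When it bends or branches, one may project the points on a simplicial complex instead. The usual constructions of computational geometry return a whole family of complexes, indexed by a scale, and one of them has to be chosen. The residual sum of squares is a poor guide, since it can only decrease as simplices are added.

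Caillerie and Michel [5] treated this choice as a Gaussian model selection problem, in the nonasymptotic framework of Birgé and Massart [3, 10]. Their main result [5, Theorem 2] applies to $k$-homogeneous complexes with no $k$-simplex at the scale of the noise. It shows that a penalty driven by the logarithm of the size of the complex, which for a graph is its length, gives an oracle-type risk bound. Their proof, the only one we know of, bounds the packing numbers of the models, estimates the entropy integral, and bounds the solution of a fixed point equation. It then applies Massart's theorem for nonlinear models [10, Theorem 4.18], which rests on maximal inequalities and concentration for Gaussian processes.

This paper proves the same theorem without any of these steps. If a $k$-homogeneous complex has $L$ simplices of dimension $k$, the associated model for $n$ observations lies in a union of $L^n$ affine subspaces of dimension $nk$. The hypothesis on the noise level bounds $L$ by the quantity that appears in the penalty. Finally, the effect of the noise on a whole affine subspace is measured by an exponential moment that can be computed exactly. Summing these moments gives both the existence of the selected complex and its risk bound.

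The ingredients have a history. Treating a nonlinear model as a union of linear ones is a central idea of Birgé and Massart [3]. Bounding the selected term by a sum of exponentials, then using the concavity of the logarithm, is the resolvability method of Barron and Cover [1], in the version due to Li [8]. Brinda and Klusowski [4, Theorem II.1] give a concise account for countable parameter sets, and this is the closest argument to ours. Grünwald and Mehta [7] pass to uncountable models through the Shtarkov integral, which for Gaussian noise is the Wills functional [11, 12]. The moment used here is a damped variant of that integral. The maximization of a linear process minus a quadratic term over a linear class appears in Liang, Rakhlin and Sridharan [9], and Chatterjee and Barron [6] use the chi-square Laplace transform in a resolvability bound for variable selection. Our contribution is to reduce the theorem of [5] to a count of simplices and to combine these devices into a direct proof.

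Section 2 sets out the statistical model. Section 3 proves a selection theorem for unions of affine subspaces and states the result for simplicial complexes. Section 4 is a discussion, and the few lines that deduce the main theorem are in the Appendix.

## 2 Statistical models for geometry

We keep the setting of [5]. On each space $\mathbb R^Q$, let $u\cdot v$ and $|u|$ be the Euclidean scalar product and norm. Risks, distances and diameters are measured in the normalized norm:
$$\|u\|^2:=\frac{|u|^2}{Q},\qquad d(u,M):=\inf_{t\in M}\|u-t\|.$$

The observations are $X_i=\bar x_i+\sigma\xi_i$ for $i=1,\dots,n$. Here $\sigma>0$, the $\xi_i$ are independent standard Gaussian vectors of $\mathbb R^D$, and the points $\bar x_i$ are unknown. One thinks of the $\bar x_i$ as lying on a geometric object, but nothing is assumed about them. Stacking the vectors gives
$$X=\bar x+\sigma\xi, \tag{1}$$
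where $\xi$ is a standard Gaussian vector of $\mathbb R^Q$ and $Q=nD$.

### 2.1 Simplicial complexes

A simplicial complex $C$ in $\mathbb R^D$ is a finite nonempty set of simplices, closed under taking faces, in which two simplices are disjoint or meet along a common face. We also write $C$ for the union of these simplices. For $k\ge1$, the complex is *$k$-homogeneous* if each of its simplices is a face of one of its $k$-simplices.

Let $C^+$ be the set of $k$-simplices of such a complex, and let $L(C)$ be their number. For $s\in C^+$, let $\Delta_s$ be the diameter of the smallest ball containing $s$, in the normalized norm of $\mathbb R^D$. Put
$$|C|_k:=\Big(\sum_{s\in C^+}\Delta_s^k\Big)^{1/k},\qquad \delta_C:=\min_{s\in C^+}\Delta_s .$$

The model attached to $C$ is the compact set $C^n\subset\mathbb R^Q$. The least squares estimator in this model replaces each $X_i$ by a nearest point of $C$.

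## 3 Model selection on simplicial complexes

### 3.1 Gaussian model selection on unions of affine subspaces

Consider model (1) in any dimension $Q$. Let $(M_\alpha)_{\alpha\in\mathcal A}$ be a deterministic, nonempty, countable family of nonempty compact subsets of $\mathbb R^Q$. Given a penalty $\operatorname{pen}:\mathcal A\to\mathbb R_+$, define
$$\hat x_\alpha\in\operatorname*{argmin}_{t\in M_\alpha}\|X-t\|^2,\qquad \operatorname{crit}(\alpha):=\|X-\hat x_\alpha\|^2+\operatorname{pen}(\alpha).$$
In all minimizations, ties are broken by an arbitrary measurable rule. Let $(w_\alpha)$ be real weights such that
$$\Sigma:=\sum_{\alpha\in\mathcal A}e^{-w_\alpha}<\infty. \tag{2}$$

**Theorem 1.** *Assume (1) and (2). Suppose that each $M_\alpha$ is contained in a union of $N_\alpha$ affine subspaces of dimension at most $p_\alpha$, and that*
$$\operatorname{pen}(\alpha)\ge\frac{4\sigma^2}{Q}\Big(\ln\big(2^{p_\alpha}N_\alpha\big)+w_\alpha\Big). \tag{3}$$
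*Then, for every $\bar x\in\mathbb R^Q$, the criterion almost surely has a minimizer $\hat\alpha$, and*
$$\mathbb E\|\hat x_{\hat\alpha}-\bar x\|^2\le 3\inf_{\alpha\in\mathcal A}\big\{d(\bar x,M_\alpha)^2+\operatorname{pen}(\alpha)\big\}+\frac{12\sigma^2}{Q}\ln\Sigma. \tag{4}$$

*Proof.* Apply the map $t\mapsto(t-\bar x)/\sigma$ to the data and the models, and multiply the penalty and the criterion by $Q/\sigma^2$. In these units,
$$\bar x=0,\qquad \operatorname{crit}(\alpha)=|\xi-\hat x_\alpha|^2+\operatorname{pen}(\alpha),\qquad 2^{p_\alpha}N_\alpha\, e^{-\operatorname{pen}(\alpha)/4}\le e^{-w_\alpha}.$$

Let $g(t):=\exp\big(\tfrac12\,\xi\cdot t-\tfrac16|t|^2\big)$. Write an affine subspace of dimension $p$ as $F=a+V$, with $V$ linear and $a\perp V$, and let $P$ be the orthogonal projection on $V$. For $v\in V$, completing the square gives
$$g(a+v)=g(a)\exp\Big(\tfrac38|P\xi|^2-\tfrac16\big|v-\tfrac32P\xi\big|^2\Big).$$
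The variables $\xi\cdot a$ and $P\xi$ are independent, and $\mathbb E\,e^{3z^2/8}=(1-\tfrac34)^{-1/2}=2$ for a standard normal variable $z$. Hence
$$\mathbb E\sup_{t\in F}g(t)=e^{|a|^2/8-|a|^2/6}\,2^p\le 2^p. \tag{5}$$

Summing (5) over the subspaces that cover $M_\alpha$ gives $\mathbb E\,g(\hat x_\alpha)\le2^{p_\alpha}N_\alpha$. Therefore the variable
$$Z:=\sum_{\alpha\in\mathcal A}e^{-\operatorname{pen}(\alpha)/4}g(\hat x_\alpha)=\sum_{\alpha\in\mathcal A}\exp\Big(\tfrac14\Big[\tfrac13|\hat x_\alpha|^2+|\xi|^2-\operatorname{crit}(\alpha)\Big]\Big) \tag{6}$$
satisfies $\mathbb EZ\le\Sigma$. In particular $\sum_\alpha e^{-\operatorname{crit}(\alpha)/4}\le Z<\infty$ almost surely. On this event only finitely many indices have a criterion below any given level, so a minimizer $\hat\alpha$ exists.

Fix $\beta\in\mathcal A$ and $y\in M_\beta$. Keep only the term $\hat\alpha$ in (6) and use $\operatorname{crit}(\hat\alpha)\le|\xi-y|^2+\operatorname{pen}(\beta)$. This gives
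$$\tfrac13|\hat x_{\hat\alpha}|^2\le|y|^2-2\,\xi\cdot y+\operatorname{pen}(\beta)+4\ln Z.$$
Since $\ln Z\le\ln\Sigma+Z/\Sigma-1$, taking expectations yields
$$\mathbb E|\hat x_{\hat\alpha}|^2\le3\big(|y|^2+\operatorname{pen}(\beta)\big)+12\ln\Sigma .$$
Taking the infimum over $y$ and $\beta$ and returning to the original units proves (4). ∎

The coefficient $1/6$ in $g$ is what makes discretization unnecessary. The usual resolvability argument corresponds to the coefficient $1/8$, for which $\mathbb E\,g(t)=1$ at each point $t$. With that choice, the expectation in (5) is infinite as soon as $p\ge1$. Any larger coefficient makes it finite, and $1/6$ gives round constants.

### 3.2 Main results

All the geometry we need is in the following count.

**Proposition 1.** *Let $C$ be a $k$-homogeneous simplicial complex of $\mathbb R^D$. Then $C^n$ is contained in a union of $L(C)^n$ affine subspaces of dimension $nk$, and*
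$$L(C)\le\big(|C|_k/\delta_C\big)^k .$$

*Proof.* The set $C^n$ is the union of the products $s_1\times\dots\times s_n$ with $s_i\in C^+$, and the affine hull of each product has dimension $nk$. Moreover $|C|_k^k=\sum_{s\in C^+}\Delta_s^k\ge L(C)\,\delta_C^k$. ∎

Now let $(C_\alpha)_{\alpha\in\mathcal A}$ be a deterministic, nonempty, countable family of $k$-homogeneous complexes of $\mathbb R^D$. Define $\hat x_\alpha$ and $\operatorname{crit}(\alpha)$ as in Section 3.1, with $M_\alpha=C_\alpha^n$ and $Q=nD$. The next statement is [5, Theorem 2] with explicit constants. In [5], $\kappa$ is a numerical constant at least equal to $96$. Here it may be any fixed positive number.

**Theorem 2.** *Assume (1) and (2), and suppose that every $\alpha\in\mathcal A$ satisfies*
$$\sigma\le\delta_{C_\alpha}\sqrt{\frac Dk}\,\left[4\kappa\left(\sqrt{\ln\frac{4|C_\alpha|_k}{\delta_{C_\alpha}}}+\sqrt\pi\right)\right]^{-1}. \tag{7}$$
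*Set $c_1=4$ and $c_2=-\ln(2\kappa\sqrt\pi)$. Let $\eta\ge1$, and let $\operatorname{pen}:\mathcal A\to\mathbb R_+$ satisfy*
$$\operatorname{pen}(\alpha)\ge\eta\,\frac{\sigma^2}{Q}\left(c_1nk\left[\ln\frac{|C_\alpha|_k\sqrt D}{\sigma\sqrt k}+c_2\right]+4w_\alpha\right). \tag{8}$$
*Then, for every $\bar x\in\mathbb R^Q$, the criterion almost surely has a minimizer $\hat\alpha$, and*
$$\mathbb E\|\hat x_{\hat\alpha}-\bar x\|^2\le c_\eta\left[\inf_{\alpha\in\mathcal A}\big\{d(\bar x,C_\alpha^n)^2+\operatorname{pen}(\alpha)\big\}+\frac{\sigma^2}{Q}(\Sigma+1)\right] \tag{9}$$
*with $c_\eta=4\eta$.*

The proof, given in the Appendix, substitutes Proposition 1 into Theorem 1. It also shows that the square bracket in (8) is positive, so the theorem holds for all larger values of $c_1$ and $c_2$. For $\kappa\ge96$, this includes the values $16\kappa^2$ and $\pi-\ln(\kappa\sqrt\pi)$ reported in [5]. If the weights are nonnegative, then (8) for some $\eta\ge1$ implies (8) for $\eta=1$, and (9) holds with the constant $4$.

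Condition (7) serves only to convert a number of simplices into a size. By Proposition 1 and Theorem 1, the bound (4) holds for $M_\alpha=C_\alpha^n$ without this condition as soon as
$$\operatorname{pen}(\alpha)\ge\frac{4\sigma^2}{D}\Big(\ln L(C_\alpha)+k\ln2+\frac{w_\alpha}{n}\Big). \tag{10}$$

The integrated form of the risk bound also follows. Suppose that $\bar x$ is random and independent of $\xi$, and that each $\bar x_i$ has law $\mu$. We have $d(\bar x,C_\alpha^n)^2=\frac1n\sum_i d(\bar x_i,C_\alpha)^2$, and the expectation of an infimum is at most the infimum of the expectations. Conditioning on $\bar x$ therefore gives (9) with $\int d(x,C_\alpha)^2\,d\mu(x)$ in place of $d(\bar x,C_\alpha^n)^2$.

## 4 Discussion

The proof gives a simple reading of the penalty. In (10), each observation is charged $\ln L(C_\alpha)$ for the choice of a simplex and $k\ln2$ for its position in that simplex. The second charge does not depend on the diameter of the simplex, because (5) holds on its entire affine hull. Under (7), the logarithmic size term of Caillerie and Michel is an upper bound for the sum of these two charges.

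The simplification relies on the flatness of simplices. Theorem 1 does not replace Massart's theorem for curved models, such as those arising in the selection of principal curves [2]. As in [5, Theorem 2], the complexes are fixed in advance. Complexes built from an independent sample are covered by conditioning on that sample, but complexes built from $X$ itself are not. We do not claim that our constants are optimal, and our results do not address the slope heuristics used in [5] to calibrate the penalty.

## Appendix: Proof of Theorem 2

By Proposition 1, the models $C_\alpha^n$ satisfy the covering assumption of Theorem 1 with $p_\alpha=nk$ and $N_\alpha=L(C_\alpha)^n$. Dropping the logarithmic term in (7) gives $\delta_{C_\alpha}\ge4\kappa\sqrt\pi\,\sigma\sqrt{k/D}$. Hence
$$0<\ln\big(2^{p_\alpha}N_\alpha\big)\le nk\ln\frac{2|C_\alpha|_k}{\delta_{C_\alpha}}\le nk\left[\ln\frac{|C_\alpha|_k\sqrt D}{\sigma\sqrt k}+c_2\right].$$
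Since $\eta\ge1$, condition (8) implies (3) with the weights $\eta w_\alpha$, and these satisfy $\sum_\alpha e^{-\eta w_\alpha}\le\Sigma^\eta$. Theorem 1 shows that $\hat\alpha$ exists almost surely and that
$$\mathbb E\|\hat x_{\hat\alpha}-\bar x\|^2\le3\inf_{\alpha\in\mathcal A}\big\{d(\bar x,C_\alpha^n)^2+\operatorname{pen}(\alpha)\big\}+12\eta\,\frac{\sigma^2}{Q}\ln\Sigma .$$
The infimum is nonnegative, and $3\ln\Sigma\le\Sigma+3\ln3-3\le\Sigma+1$. This gives (9) with $c_\eta=4\eta$. ∎

## References

1. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37 (1991), 1034–1054.
2. G. Biau and A. Fischer. Parameter selection for principal curves. *IEEE Trans. Inform. Theory* 58 (2012), 1924–1939.
3. L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3 (2001), 203–268.
4. W. D. Brinda and J. M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087.
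5. C. Caillerie and B. Michel. Model selection for simplicial approximation. INRIA Research Report 6981 (2009); *Found. Comput. Math.* 11 (2011), 707–731. Theorem numbers refer to the report.
6. S. Chatterjee and A. R. Barron. Information theoretic validity of penalized likelihood. arXiv:1401.6714.
7. P. D. Grünwald and N. A. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732.
8. J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.
9. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *Proc. Conference on Learning Theory*, 2015.
10. P. Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896, Springer, 2007.
11. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
12. R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24 (1996), 2172–2178.
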